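# Model Selection for Average Reward RL at the Price of Coverability, with Application to Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is given $M$ nested model classes and does not know which of them describe its environment as a Markov decision process. Masoumian and Wright (2024) bound the resulting average reward regret by $\tilde O(M+m^*C_{m^*}^2/C_0^2)$ times the regret bound of the simplest well-specified class $m^*$. For tabular classes, this factor grows linearly with the number $N$ of state-action pairs. We replace it by $\tilde O(1+m^*H\sqrt\kappa)$, at the cost of an additive term that is polylogarithmic in the horizon. Here $H$ bounds the span of the optimal bias, and $\kappa\le N$ is the *coverability* of the environment. The algorithm does not know $\kappa$, which can stay bounded as $N$ grows. Up to logarithms, its guarantee is also never worse than the earlier one. A lower bound shows that the dependence on $\kappa$ and $N$ is optimal up to logarithms. We apply the result to repeated games against an opponent of unknown memory.

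## 1 Introduction

Regret bounds for average reward reinforcement learning (RL) apply once a state space has been chosen. A coarse state space may fail to be Markov, while a fine one is expensive to learn. Online model selection makes this choice during the interaction.

Masoumian and Wright (2024) study the problem with one base algorithm per class. The algorithm of class $i$ has a candidate regret bound $\mathsf B_i(T,\delta)=C_i\sqrt{T\log(T/\delta)}$. Their main theorem gives regret
$$\tilde O\big(M+m^*C_{m^*}^2/C_0^2\big)\,\mathsf B_{m^*}(T,\delta).\tag{1}$$
We call the factor in front of $\mathsf B_{m^*}$ the *price* of model selection. In bandits and episodic RL, the ratio $C_{m^*}^2/C_0^2$ can be lowered to $C_{m^*}/C_0$. Known lower bounds prevent further progress in terms of the $C_i$ alone. For tabular classes, even this smaller price grows like $\sqrt N$.

**Main Question.** Must the price of model selection grow with the size of the correct model?

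We show that it need only grow with the coverability of that model. Roughly, coverability counts how many different state-action distributions the learner can bring about. The price is $\tilde O(1+m^*H\sqrt\kappa)$, and the square root is necessary.

Regret balancing exposes a misspecified class by *learning* a larger class until the larger one earns more. We instead *test* the small class against the large one. When coverability is low, a policy that profits from the misspecification must do so on many state-action pairs. A quadratic statistic detects this before any single pair is accurately estimated. The difficulty is to collect the samples with little regret, along one trajectory, without having learned the large model.

**Application.** Consider a repeated game in which the learner has $A$ actions and the opponent has $B$ actions and unknown memory $m^*$. Suppose the opponent never plays an action with probability above $p$. The earlier regret bound grows like $(AB)^{3m^*/2}$, and ours grows like $(AB\sqrt p)^{m^*}$.

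Section 2 gives the setting, Section 3 the algorithm and Section 4 the main theorem. Section 5 treats games, Section 6 gives the lower bound and Section 7 concludes. The appendix contains the remaining proofs.

### 1.1 Related Work

**Average Reward.** For a known state space, Boone and Zhang (2024) attain the minimax rate with a tractable algorithm, and Zamir, Zurek and Chen (2026) reduce the lower-order terms. Maillard et al. (2013) and Ortner et al. (2019) select among state representations. Their bounds depend on the sizes of all candidates.

**Model Selection.** Besides Masoumian and Wright, the closest general results are those of Agarwal et al. (2017), Pacchiano et al. (2020) and Cutkosky et al. (2021). Trade-off lower bounds are due to Lattimore (2015), Marinov and Zimmert (2021), and Zhu and Nowak (2022). Our outer loop follows the sequential elimination of Lee et al. (2021). Those authors observed that estimating the optimal value faster than learning a policy would improve model selection in RL. Estimators of this kind exist for linear contextual bandits under assumptions on the contexts (Foster et al., 2019; Kong et al., 2020). We know of no earlier bound on the price in terms of coverability.

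**Exploration and Testing.** Coverability was introduced for episodic RL by Xie et al. (2023), and we use its stationary analogue. We also borrow the following tools:

- the explore-or-exploit argument of Kearns and Singh (2002);
- optimal design (Kiefer and Wolfowitz, 1960);
- variance reduction around a reference function (Sidford et al., 2018);
- square-root-size tests and their lower bound (Paninski, 2008);
- Levin's strategy of spending unequal effort on random items (see Goldreich, 2017).

## 2 Notation and Problem Setting

### 2.1 Gain, Bias, and Coverability

Consider a finite weakly communicating MDP with state-action pairs $\mathcal X=\mathcal S\times\mathcal A$, kernel $P$ and mean reward $r$. Its optimal gain $g^*$ and optimal bias $h^*$ satisfy
$$g^*+h^*(s)=\max_a\{r(s,a)+P(\cdot\mid s,a)h^*\}.$$
Let $\mathcal S^\circ$ be its closed communicating set. Let $D\ge1$ bound the least expected time needed to go from any state to any given state of $\mathcal S^\circ$. Such a finite $D$ always exists. In a communicating MDP it can be taken to be the diameter.

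A *flow* is a vector $\mu\in\mathbb R_+^{\mathcal X}$ with $\sum_a\mu(s,a)=\sum_x\mu(x)P(s\mid x)$ for all $s$. Flows of total mass one are the stationary distributions of policies. The gain $g^*$ is the maximum of $\langle\mu,r\rangle$ over them.

**Definition 2.1.** Let $w(x)$ be the maximum of $\mu(x)$ over flows of mass one. The *coverability* is $\kappa=\sum_xw(x)$.

Always $1\le\kappa\le|\mathcal X|$. As an example, let a state be a pair $(e,\xi)$, where $e\in\mathcal E$ and $\xi$ follows an irreducible chain unaffected by $e$ and by the actions. Then $w(e,\xi,a)$ is at most the stationary probability of $\xi$. Hence $\kappa\le|\mathcal E||\mathcal A|$, however many values $\xi$ takes.

### 2.2 Model Selection Problem

In round $t$, the learner picks an action in $\mathcal A$ and receives an observation and a reward $R_t\in[0,1]$. Class $i\in\{0,\dots,M-1\}$ maps histories to a finite state space $\mathcal S_i$. Put $N_i=|\mathcal S_i||\mathcal A|$.

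A class is *well specified* if two conditions hold. First, given the history and the action, the law of the reward and the next state depends only on the current state and action. Second, the resulting MDP is weakly communicating.

**Assumption 2.2 (Realizability).** For some unknown $m^*$, all classes $i\ge m^*$ are well specified. They share the optimal gain $g^*$, and their optimal biases have span at most a known integer $H\ge1$.

The regret over a set of rounds is the sum of $g^*-R_t$. We write $\mathsf{Reg}(T)$ for the regret of the first $T$ rounds.

**Assumption 2.3 (Base algorithms).** There are known constants $C_0\le C_1\le\cdots$ with $C_i\ge\sqrt{HN_i}$. If class $i$ is well specified, a fresh run of $\mathsf{Alg}_i$ for $n\le T$ rounds, from any state, has regret at most $\mathsf B_i(n,\delta')=C_i\sqrt{n\log(n/\delta')}$ with probability at least $1-\delta'$.

**Assumption 2.4 (Refinement).** For $i<j$, the state of class $i$ is a known function of the state of class $j$.

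The first two assumptions formalize the setting of Masoumian and Wright, and $\sqrt{HN_i}$ is the minimax order of $C_i$. The third is additional. It is the usual meaning of nestedness for state representations, and it holds in their application.

## 3 Algorithm

Let $\lambda=\lceil c_0\log(2T/\delta)\rceil$ for a large absolute constant $c_0$. We discard classes with $C_i^2>T$, because our bounds are trivial if $m^*$ is among them. Thus $HN_i\le T$. From each range $2^k\le C_i<2^{k+1}$ we take the last remaining class and call it a *candidate*.

**Definition 3.1.** A *refuter* for classes $i<j$ receives a level $g\in[0,1]$, a precision $\epsilon\le1$ and a budget $b\ge1$, with $b/\epsilon\le T$. It plays from the current history and may announce a refutation. It is stopped after $\lfloor b/\epsilon\rfloor$ rounds, or once its *shortfall* $\sum_t(g-R_t)$ exceeds $b$.

Our algorithm is Testing and Elimination in Average Reward (TEAR). It has one parameter $\alpha\ge1$.

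**Algorithm 1 (TEAR).** Take the candidates $i$ in increasing order. For each, set $\rho=4\alpha C_i\sqrt\lambda$ and $r_{\rm old}=0$, and play the following epoch for $n=1,2,4,\dots$

1. Run a fresh copy of $\mathsf{Alg}_i$ for $n$ rounds. Let $r_{\rm new}$ be its average reward, and put $g=r_{\rm new}+\rho/\sqrt n$.
2. If $g<1$, consider every class $j>i$ with $b_j:=\rho\sqrt n/(j\lambda^3)\ge1$ and every power of two $\epsilon\in[\rho/\sqrt n,1]$. Run each of the two refuters below $\lambda$ times on $(g,\epsilon,b_j)$.
3. Set $r_{\rm old}=r_{\rm new}$.

Eliminate the candidate as soon as a refutation occurs or the sum of $r_{\rm old}-R_t$ over the current epoch exceeds $5\rho\sqrt n$. If no candidate remains, play arbitrarily.

**The learning refuter** runs $\mathsf{Alg}_j$ for $n'=\lfloor b/\epsilon\rfloor$ rounds. It refutes if $\sum_t(R_t-g)>3\sqrt{Hn'\lambda}$ at the end.

**The testing refuter** works in class $j$, to which $\mathcal X$, $N=N_j$, $\kappa$ and $D$ now refer. A *cell* $y\subseteq\mathcal X$ is the set of pairs that map to one pair of class $i$. We write $\mu(y)=\sum_{x\in y}\mu(x)$ for flows and counts, and we view functions of cells as functions on $\mathcal X$.

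For $f\in[0,H]^{\mathcal S_i}$, viewed as a function on $\mathcal S_j$, the *$f$-shaped reward* is $R_t+f(S_{t+1})-f(S_t)$. Let $r_f(x)$ be its mean at the pair $x$. Every flow satisfies $\langle\mu,r_f\rangle=\langle\mu,r\rangle$. If class $i$ is well specified and $g^*\le g$, then every $r_f$ is constant on cells, and some $f$ has $r_f\le g$. The refuter tests these two consequences.

It maintains a cost function $c:\mathcal X\to[\epsilon,5H]$ that estimates the shortfall per round. Define
$$\mathcal Q=\{v\ge0:\ v\le\mu\text{ for a flow }\mu\text{ with }\langle\mu,c\rangle\le1\},\qquad \|e\|_c=\max_{v\in\mathcal Q}\langle v,|e|\rangle .$$
Play is divided into *episodes*. After a round at $x$, the episode ends with probability $c(x)/J$, where $J=b/(N^8\lambda^5)$. The environment is not reset. To *collect* a vector $q$ means to obtain $\lceil q(x)\rceil$ new outcomes at every $x$, keeping the first ones observed.

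**Algorithm 2 (Testing refuter).** Start with $h=0$ and $c\equiv5H$, and let $\eta=1/200$. Repeat the following phase at most $\lambda$ times. Give up if an instruction cannot be carried out.

1. *Navigate.* Compute the approximation $\hat{\mathcal Q}$ of $\mathcal Q$ from Lemma 4.5. In this phase, ignore the cells on which all of $\hat{\mathcal Q}$ vanishes.

2. *Fit.* Let $\nu\in\hat{\mathcal Q}$ maximize $\sum_y\log\nu(y)$. Put
$$u=10^6\lambda\Big(\frac{H^2N_i}{\epsilon}+HN_i^2\Big),\quad n(x)=\lceil u\nu(x)\rceil,\quad \beta(y)=H\sqrt{\frac{2\lambda}{n(y)}}+\frac{21HN_i\lambda}{n(y)}.$$
Collect $u\nu$, and let $\hat r_f(y)$ be the average $f$-shaped reward of the samples in $y$. Refute unless some $\tilde h\in[0,H]^{\mathcal S_i}$ has $\hat r_{\tilde h}\le g+\beta$. For such an $\tilde h$, set
$$h'=h+\varphi(\tilde h-h),\qquad \varphi(t)=\tfrac34t-\tfrac{t^2}{8H}.$$

3. *Test.* For all powers of two $p\in[\eta/(8HN),1/\epsilon]$ and $z\in[1,N]$, choose a maximal family $\mathcal F_{p,z}$ of disjoint sets $Z\subseteq\mathcal X$ with $|Z|=z$ and $p\mathbf 1_Z\in\hat{\mathcal Q}$. For each member $Z$, draw an independent uniform $U_Z\in[0,1]$ and put
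$$k_Z=\Big\lceil\frac{40H^2\lambda^2\sqrt{N_iz}}{\Theta_{p,z}\max(U_Z,1/N)}\Big\rceil,\qquad \Theta_{p,z}=\frac{\eta^2}{32\lambda^4p^2z}.$$
Collect $q=u\nu+\sum_{p,z,Z}2k_Z\mathbf 1_Z$. Its first part gives new cell averages $\tilde r_f(y)$.

   Now take each $f\in\{h,h'\}$, each $Z$ and each nonempty $Z_y=Z\cap y$. Split the samples assigned to $Z$ into two halves, with $k_Z$ per pair. Let $v,v'\in\mathbb R^{Z_y}$ be the resulting averages of $f$-shaped rewards. Let $\Pi$ subtract the mean from a vector, and put $\sigma^2=H^2\lambda/k_Z$. Refute if
$$\langle\Pi v,\Pi v'\rangle>2\sigma^2\sqrt{|Z_y|}\quad\text{or}\quad|\operatorname{mean}(v)-\tilde r_f(y)|>\beta(y)+\sigma\sqrt{2/|Z_y|}.$$

4. *Update.* Replace $h$ by $h'$, and $c$ by $c'=|g-\tilde r_{h'}|+(c+\epsilon)/2$.

We have $\varphi(0)=0$ and $\varphi'\in[1/2,1]$ on $[-H,H]$. So $h'$ lies between $h$ and $\tilde h$, and stays in $[0,H]$. Also $c'$ stays in $[\epsilon,5H]$.

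## 4 Regret Analysis

**Theorem 4.1 (Main theorem).** Let Assumptions 2.2–2.4 hold, and let $N$, $\kappa$ and $D$ be those of class $m^*$. For every $\alpha\ge1$, with probability at least $1-\delta$, TEAR satisfies both
$$\mathsf{Reg}(T)\le\tilde O\Big(\alpha+\frac{m^*H\sqrt\kappa}{\alpha}\Big)\mathsf B_{m^*}(T,\delta)+\tilde O\big((m^*)^2HD^2N^{16}\big)\tag{2}$$
and
$$\mathsf{Reg}(T)\le\tilde O\Big(\alpha+\frac{m^*C_{m^*}}{\alpha C_0}\Big)\mathsf B_{m^*}(T,\delta).\tag{3}$$
Here $\tilde O$ hides only absolute constants and powers of $\log(2T/\delta)$. The algorithm does not know $m^*$, $\kappa$ or $D$.

Bound (2) is the contribution of this paper. In the example after Definition 2.1, its price does not grow with the number of values of $\xi$. The price in (1) grows linearly in that number, and the price in (3) grows like its square root.

Bound (3) is the average reward counterpart of the known episodic rate. With $\alpha=1$, it shows that our guarantee is never worse than (1), up to logarithms. Its proof uses only the learning refuter, which does not need Assumption 2.4.

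**Remark 4.2.** For $n\ge H^5$, the algorithm PMEVI-DT has regret $\tilde O(\sqrt{HSAn}+HS^{5/2}A^{3/2}n^{9/20})$ with high probability (Boone and Zhang, 2024). It therefore meets Assumption 2.3 with $C_i=\tilde O(\sqrt{HN_i})$ once $n\ge n_i:=H^{10}N_i^{40}$. To use it, start the epochs of candidate $i$ at the first power of two above $n_i$. The first epoch then costs at most $4n_i$, and the learning refuter needs $b\ge n_j$. Both bounds hold with a further additive term $\tilde O(\operatorname{poly}(m^*,H,N))$.

**High probability events.** We say that an event holds *w.h.p.* if it fails with probability at most $(T\lambda)^{O(1)}2^{-\lambda}$. All implied constants are independent of $c_0$, and we use $(T\lambda)^{O(1)}$ such events. For large $c_0$ they hold together with probability at least $1-\delta$. Statements about a run apply until that run is stopped.

A refuter is *valid* if, whenever class $i$ is well specified and $g^*\le g$, w.h.p. it does not refute. It has *power* $(K,K')$, with $K\ge1$, if it refutes with probability at least $1/2$ whenever $g^*\ge g+\epsilon$ and $b\ge K/\epsilon+K'$. We need validity only for $i\ge m^*$, and power only for $j=m^*$. So from now on class $j$ is well specified.

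**Regret Decomposition.** We charge each round to the current candidate.

**Lemma 4.3.** If the refuters are valid, then w.h.p. the following hold.

1. The first candidate $i^*\ge m^*$ is never eliminated, and its regret is $O(\rho\sqrt T)$.
2. If $i<m^*$ and a refuter for $(i,m^*)$ has power $(K,K')$, the regret of candidate $i$ is
$$O\Big(\big(\rho+m^*\lambda^3K/\rho\big)\sqrt T+\big(m^*\lambda^3K'/\rho\big)^2\Big).$$

**Lemma 4.4.** The learning refuter is valid and has power $(17C_j^2\lambda,\,0)$.

**Misspecification Test.** The next three lemmas describe one phase of Algorithm 2. The first says that $\mathcal Q$ can be learned up to a constant factor, in a number of episodes that does not depend on $\epsilon$.

**Lemma 4.5 (Navigation).** Let $J\ge10HD$. W.h.p., within $O(N^8\lambda^2)$ episodes, the learner enters $\mathcal S^\circ$ and computes a compact, convex, downward closed set $\hat{\mathcal Q}\subseteq\mathbb R_+^{\mathcal X}$ with
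$$\mathcal Q\subseteq\hat{\mathcal Q}\subseteq16\mathcal Q.$$
It can then collect any given vector in $t\hat{\mathcal Q}$ within $O(t/J+N^2\lambda)$ episodes w.h.p.

Let $\bar r_f(y)=\sum_{x\in y}n(x)r_f(x)/n(y)$. The concave step $\varphi$ halves the violation of $\bar r_h\le g$. It also keeps the cost of choosing $\tilde h$ from the data out of the leading term of $\beta$.

**Lemma 4.6 (Fit).** If $\mathcal Q\subseteq\hat{\mathcal Q}$, then $\|\beta\|_c\le\eta$. W.h.p., if step 2 does not refute, then
$$(\bar r_{h'}-g)_+\le\tfrac12(\bar r_h-g)_++3\beta .$$

Coverability enters through the following lemma.

**Lemma 4.7 (Test).** Let $\mathcal Q\subseteq\hat{\mathcal Q}\subseteq16\mathcal Q$. Then $q\in u'\hat{\mathcal Q}$ for a random $u'\ge u$ with
$$\mathbb Eu'=O\big(\lambda^9H^2\sqrt{N_i\kappa N}/\epsilon+\lambda^2HN^2\big).$$
W.h.p., if step 3 does not refute, then $\|r_f-\bar r_f\|_c\le3\eta$ for $f\in\{h,h'\}$.

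Iterating the phases gives the guarantee of the testing refuter.

**Lemma 4.8.** The testing refuter is valid and has power
$$K=\lambda^{12}H^2\sqrt{N_i\kappa N},\qquad K'=10\lambda^5HDN^8 .$$

**Proof of Theorem 4.1.** There are $O(\lambda)$ candidates. Those up to $i^*$ have $C_i\le2C_{m^*}$, so $\rho=\tilde O(\alpha C_{m^*})$. Lemmas 4.3 and 4.4, together with $\rho\ge\alpha C_0$, give (3).

For (2), use Lemma 4.8 and $\rho\ge\alpha\sqrt{HN_i}$. They give
$$K/\rho\le\lambda^{12}H^{3/2}\sqrt{\kappa N}/\alpha\le\lambda^{12}H\sqrt\kappa\,C_{m^*}/\alpha,\qquad (K'/\rho)^2=\tilde O(HD^2N^{16}).$$
Substituting in Lemma 4.3 completes the proof. ∎

## 5 Application to Repeated Games

The learner and an opponent have $A$ and $B$ actions, and the learner's utility lies in $[0,1]$. The opponent draws its action from a fixed policy $\psi$ of the last $m^*$ action profiles. The state of class $m$ consists of the last $m$ profiles. So $N_m=A^{m+1}B^m$, and Assumption 2.4 holds. As in Masoumian and Wright (2024), the induced MDPs are assumed weakly communicating, with bias span at most $H$.

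### 5.1 From $\psi$ to $\kappa$

**Proposition 5.1.** If $\psi$ never gives an action probability above $p$, then $\kappa\le Np^{m^*}$.

*Proof.* In stationary play, visiting a given state requires $m^*$ prescribed consecutive actions of the opponent. Hence $w(x)\le p^{m^*}$ for every $x$. ∎

### 5.2 Regret Upper Bound in Game Setting

**Corollary 5.2.** With PMEVI-DT as base algorithm and $\alpha=\sqrt H$, with probability at least $1-\delta$,
$$\mathsf{Reg}(T)\le\tilde O\Big((m^*+1)H\,A^{m^*+1}(B\sqrt p)^{m^*}\sqrt T+\operatorname{poly}(m^*,H,D,N)\Big).$$
The learner does not need to know $p$.

*Proof.* By Remark 4.2, the leading term of (2) is $\tilde O((m^*+1)H\sqrt{\kappa NT})$. Apply Proposition 5.1. ∎

The corresponding bound of Masoumian and Wright is $\tilde O(M(HA^{m^*+1}B^{m^*})^{3/2}\sqrt T)$. As $p$ approaches $1/B$, our dependence on $B$ approaches $B^{m^*/2}$. This is the dependence of the base algorithm when it is told $m^*$.

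## 6 Lower Bound

**Theorem 6.1.** Let $d,z\ge1$ be integers, and put $Q=2^d\sqrt z/(2^{16}(d+2)^2)$. There are two nested classes with $N_0=2$ and $N=N_1=2^{d+1}(z+1)$, and a transition kernel with $\kappa\le2^{d+2}$ and $D\le(d+2)(z+1)$, for which the following holds.

Let $T\ge N^3$ and $1\le\rho\le\sqrt{Q/512}$. Suppose an algorithm has expected regret at most $\rho\sqrt T$ whenever class 0 is well specified. Then on some environment with this kernel, $m^*=1$ and $H=1$, its expected regret is at least
$$\frac{Q\sqrt T}{\rho}=\Omega\Big(\frac{\sqrt{\kappa NT}}{\rho\log^2N}\Big).$$

On these classes, TEAR has regret $\tilde O(\alpha\sqrt T)$ when $m^*=0$. When $m^*=1$ and $\alpha\le\kappa^{1/4}$, its leading term is $\tilde O(\sqrt{\kappa NT}/\alpha)$. The trade-off in (2) is therefore optimal up to logarithms. The parameters $d$ and $z$ cover the whole range from bounded coverability to coverability of order $N$.

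## 7 Conclusion

The price of model selection in average reward RL is governed by coverability, which can be far smaller than the size of the correct model. For bounded span and $m^*$, the optimal price at coverability $\kappa$ is $\sqrt\kappa$ up to logarithms, if the smallest class is to pay no price.

**Future Work.** We have not shown that the dependence on $H$ or $m^*$ is optimal. The additive term in (2) is a large polynomial and involves $D$. We make no claim of computational efficiency, since step 3 of Algorithm 2 searches over sets of pairs.

## Appendix A: Missing Proofs

In a well-specified class, the successive outcomes at each pair may be generated in advance as independent i.i.d. sequences. Every sample size in Algorithm 2 is fixed before its collection begins. Concentration inequalities for independent variables therefore apply to the collected samples.

### A.1 Proofs of Lemmas 4.3 and 4.4

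**Fluctuations.** For any policy and any $n$ consecutive rounds, w.h.p.
$$\sum_t(R_t-g^*)\le3\sqrt{Hn\lambda}.\tag{4}$$
This is trivial for $n\le H$. Otherwise, cut the rounds into at most $2n/H$ blocks of length at most $H$. For each block, consider $\sum(R_t-g^*)+h^*(S_{\rm end})-h^*(S_{\rm start})$. Given the past, it has nonpositive mean and lies in an interval of length $2H$. By Azuma–Hoeffding, these quantities sum to at most $2\sqrt{Hn\lambda}$ w.h.p. The bias terms telescope to at most $H$, which proves (4).

Now apply Assumption 2.3 with $\delta'=ne^{-\lambda}$, and (4) to every suffix. W.h.p., a run of length $n$ of a well-specified $\mathsf{Alg}_i$ satisfies
$$\text{every prefix has regret at most }4C_i\sqrt{n\lambda}.\tag{5}$$

**Proof of Lemma 4.4.** Validity is (4). Suppose $g^*\ge g+\epsilon$ and $b\ge17C_j^2\lambda/\epsilon$. By (5), the shortfall stays below $4C_j\sqrt{b\lambda/\epsilon}\le b$. Since $n'>16C_j^2\lambda/\epsilon^2$, at the end we have w.h.p.
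$$\sum_t(R_t-g)\ge\epsilon n'-C_j\sqrt{n'\lambda}>3\sqrt{Hn'\lambda}.\qquad∎$$

**Proof of Lemma 4.3.** Step 2 is run only if $\rho<\sqrt n$, so it involves only classes $j\le n$. For large $c_0$, its budgets sum to at most
$$2\lambda(1+\log_2T)(1+\log T)\,\rho\sqrt n/\lambda^3\le\rho\sqrt n/2 .$$
Each run has shortfall at most $b+1\le2b$. Step 2 therefore has shortfall at most $\rho\sqrt n$ at all times, and it takes at most $n$ rounds.

*Part 1.* For $i=i^*$, (4) and (5) give $|r_{\rm new}-g^*|\le\rho/\sqrt n$. Hence $g\ge g^*$, and no refutation occurs. Every prefix of the epoch has regret at most $2\rho\sqrt n$. Also $r_{\rm old}\le g^*+\sqrt2\rho/\sqrt n$. So the sum of $r_{\rm old}-R_t$ stays below $(2+2\sqrt2)\rho\sqrt n<5\rho\sqrt n$, and the candidate survives. Summing over the powers of two $n\le T$ bounds its regret.

*Part 2.* Let $b=b_{m^*}$ and $\epsilon_0=\max(\rho/\sqrt n,\,2K/b)$. Suppose $b\ge2K'$ and $g^*\ge g+2\epsilon_0$. Then $g<1$ and $b\ge1$, and step 2 uses some $\epsilon\in[\epsilon_0,2\epsilon_0)$. Each of the $\lambda$ runs with this $\epsilon$ refutes with conditional probability at least $1/2$.

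Hence w.h.p., every completed epoch with $b\ge2K'$ satisfies
$$g^*-r_{\rm new}\le\big(3\rho+4m^*\lambda^3K/\rho\big)/\sqrt n .$$
The next epoch has at most $4n$ rounds, and its sum of $r_{\rm old}-R_t$ is at most $5\rho\sqrt{2n}+1$. Its regret is therefore $O((\rho+m^*\lambda^3K/\rho)\sqrt n)$.

The remaining epochs are the first one and those following an epoch with $b<2K'$. Together they have $O(1+(m^*\lambda^3K'/\rho)^2)$ rounds. ∎

### A.2 Proof of Lemma 4.5

Let $V(x)$ count the visits to $x$ in an episode, and call $\mathbb EV$ the *visit vector*. The expected cost of an episode is at most $J$. We use three facts.

**(a)** From any state, any given state of $\mathcal S^\circ$ can be reached before the episode ends with probability at least $1-5HD/J\ge1/2$.

**(b)** The visit vector of an episode started in $\mathcal S^\circ$ lies in $2J\mathcal Q$. Indeed, appending a quickest return to the starting state gives a flow of cost at most $J+5HD$.

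**(c)** For every $\mu\in\mathcal Q$ and every starting state, some policy has visit vector at least $J\mu/2$.

To prove (c), we may take $\mu$ to be a flow of cost one. Start from the distribution $\omega(s)=\sum_x\mu(x)c(x)P(s\mid x)$, and play actions in proportion to $\mu(s,\cdot)$. The visit vector is the unique vector with these proportions that solves
$$\sum_av(s,a)=\omega(s)+\sum_xv(x)\big(1-c(x)/J\big)P(s\mid x).$$
This solution is $J\mu$. Since $\omega$ is supported on $\mathcal S^\circ$, fact (a) lets us first travel to a state drawn from $\omega$, losing at most a factor of two.

**Learning a model.** Put $\tau=1/(10400N^2)$ and $\theta=\tau^2/(N\lambda)$. Let $k(x)$ be the number of samples of $x$ seen so far in this step, and let the *model* $\hat P$ be the empirical kernel. The method of types gives, w.h.p. and at all times,
$$k(x)\,\mathrm{KL}(\hat P_x\|P_x)\le2N\lambda .$$

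Freeze the counts and the model during each episode. Call the episode *novel* if $\sum_t1/k(X_t)>\theta$, with $1/0=\infty$. Cut the episode when an action first makes it novel, before the ensuing transition. By the chain rule, the KL divergence from the model law of the cut episode to its true law is at most $2N\lambda\theta$. By Pinsker's inequality, these laws are within total variation $\tau$, for every policy and starting state.

At the current state $s$, the learner does the following.

*Case 1: some policy gives a novel episode with model probability above $2\tau$.* Play it for one episode. The episode is novel with true probability at least $\tau$. A novel episode raises $\sum_x\log(1+k(x))$ by at least $\log(1+\theta/2)\ge\theta/4$, and this sum never exceeds $N\lambda$. So w.h.p. Case 1 occurs $O(N\lambda/(\theta\tau))=O(N^8\lambda^2)$ times.

*Case 2: there is no such policy.* The true probability of novelty from $s$ is then at most $3\tau$ for every policy. Call $s'$ *known* if it can truly be reached from $s$ within an episode with probability at least $1/4$. From a known state, novelty has true probability at most $12\tau$. So the true and model laws of a whole episode from a known state are within total variation $13\tau$.

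Write $s'\to s''$ if, in the model, $s''$ can be reached from $s'$ within an episode with probability at least $1/3$. The set $\mathcal K=\{s':s\to s'\}$ consists of known states, and it contains $\mathcal S^\circ$ by (a). Choose $s_0$ with $s'\to s_0$ for all $s'\in\mathcal K$. Every state of $\mathcal S^\circ$ qualifies. Conversely, a qualifying state is truly reachable from $\mathcal S^\circ$, so it belongs to $\mathcal S^\circ$.

Use one episode to try to reach $s_0$. On failure, return to the case distinction. Each attempt succeeds with probability at least $1/4$, so $O(\lambda)$ attempts suffice w.h.p. On success, keep the model that was used. It is accurate to $13\tau$ from every state of $\mathcal S^\circ$. All pairs over $\mathcal S^\circ$ have been sampled, since an unsampled pair would force novelty. Hence $\mathcal S^\circ$ is closed in the model too.

**Comparing visit vectors.** Let $G(x)$ and $\hat G(x)$ be the largest true and model expectations of $V(x)$, over policies and starting states in $\mathcal S^\circ$. By the Markov property, the corresponding second moments are at most $2G(x)^2$ and $2\hat G(x)^2$.

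Coupling and Cauchy–Schwarz bound the difference of the two expectations, for any policy, by
$$\sqrt{26\tau}\max(G,\hat G)=\max(G,\hat G)/(20N).$$
It follows that $\hat G\le\frac{20}{19}G$, so the difference is at most $G/(19N)$.

Let $v(\pi)$ and $\hat v(\pi)$ be the true and model visit vectors from $s_0$. Let $\pi_x$ maximize $\hat v(\pi)(x)$. By (a), it visits $x$ at least $G(x)/3$ times in expectation, under both laws. Let $\pi^+$ play $\pi$ with probability $1/2$, and otherwise play $\pi_x$ for a uniformly random $x$. Then
$$v(\pi^+)\ge\hat v(\pi)/2,\qquad\hat v(\pi^+)\ge v(\pi)/2,\qquad v(\pi^+)\ge G/(6N).\tag{6}$$
Define $\hat{\mathcal Q}=\{v\ge0:\ v\le4\hat v(\pi)/J\text{ for some }\pi\}$. This is a downward closed polytope. Fact (c) and (6) give $\mathcal Q\subseteq\hat{\mathcal Q}$. Fact (b) and (6) give $\hat{\mathcal Q}\subseteq16\mathcal Q$.

**Collecting.** Given $q\in t\hat{\mathcal Q}$, choose $\pi$ with $q\le4t\hat v(\pi)/J$, so that $q\le8tv(\pi^+)/J$. Alternate between returning to $s_0$ and playing one episode of $\pi^+$.

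For $L$ i.i.d. copies of a nonnegative variable $V$, the probability that their sum is below $L\,\mathbb EV/2$ is at most $\exp(-L(\mathbb EV)^2/(8\,\mathbb EV^2))$. By (6), this is at most $\exp(-L/(576N^2))$ for every $x$ with $G(x)>0$. So $L=\lceil16t/J+576N^2\lambda\rceil$ episodes of $\pi^+$ collect $q$ w.h.p. Each attempt to return succeeds with probability at least $1/4$, so the returns take $O(L)$ episodes w.h.p. ∎

### A.3 Proof of Lemma 4.6

Let $\mu\in\mathcal Q$. First-order optimality of $\nu$ gives $\sum_y\mu(y)/\nu(y)\le N_i$, so $\sum_y\mu(y)/n(y)\le N_i/u$. Since $c\ge\epsilon$, the mass of $\mu$ is at most $1/\epsilon$. By Cauchy–Schwarz,
$$\langle\mu,\beta\rangle\le H\sqrt{2\lambda N_i/(u\epsilon)}+21HN_i^2\lambda/u\le\eta .$$

For the second claim, fix a cell $y$ and let $s$ be its state in class $i$. Let $\hat{\mathbb E}$ denote the average over its $n=n(y)\le T$ samples, and let $\bar{\mathbb E}$ denote the expectation of that average. For fixed $v\in[-H,H]^{\mathcal S_i}$, put $\xi=v(S')-v(s)$, where $S'$ is the next state.

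The inequality $e^{-t-t^2}\le1-t$ holds for $|t|\le1/4$. Apply it to $t=\xi/(8H)$, take expectations, multiply over the samples and use Markov's inequality. With probability at least $1-e^{-2N_i\lambda}$,
$$\bar{\mathbb E}\xi\le\hat{\mathbb E}\big[\xi+\xi^2/(8H)\big]+16HN_i\lambda/n .$$
A grid of spacing $1/n$ for $v$ has at most $e^{N_i\lambda}$ points. Rounding to it changes the two sides by at most $5/n$ in total. So w.h.p., simultaneously for all $v$,
$$\bar{\mathbb E}\xi\le\hat{\mathbb E}\big[\xi+\xi^2/(8H)\big]+\beta(y).\tag{7}$$

Take $v=h'-h=\varphi(\tilde h-h)$. Put
$$\zeta=(\tilde h-h)(S')-(\tilde h-h)(s),\qquad \vartheta=\varphi'\big(\tilde h(s)-h(s)\big)\in[1/2,1].$$
Then $\xi=\vartheta\zeta-\zeta^2/(8H)$ and $|\xi|\le|\zeta|$. Hence $\xi+\xi^2/(8H)\le\vartheta\zeta$ for every sample.

The function $h$ was fixed before the samples were drawn, so $|\hat r_h-\bar r_h|\le\beta$ w.h.p. by Hoeffding's inequality. With (7),
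$$\bar r_{h'}=\bar r_h+\bar{\mathbb E}\xi\le\bar r_h+\vartheta(\hat r_{\tilde h}-\hat r_h)+\beta\le\bar r_h+\vartheta(g+2\beta-\bar r_h)+\beta .$$
Thus $\bar r_{h'}-g\le(1-\vartheta)(\bar r_h-g)+3\beta$, which proves the claim. ∎

### A.4 Proof of Lemma 4.7

**Cost.** By convexity, $q\in u'\hat{\mathcal Q}$ with $u'=u+\sum_{p,z,Z}2k_Z/p$. Since $\mathbb E[1/\max(U_Z,1/N)]=1+\log N$,
$$\mathbb Ek_Z/p\le1/p+O\big(\lambda^7H^2\sqrt{N_i}\,pz^{3/2}\big).$$
For $Z\in\mathcal F_{p,z}$ we have $p\mathbf 1_Z\in16\mathcal Q$. This gives $pz\le16/\epsilon$, and $p\le16w(x)/\epsilon$ for all $x\in Z$. The sets are disjoint, so
$$\sum_{Z\in\mathcal F_{p,z}}pz^{3/2}=\sqrt{pz}\sum_{x\in\bigcup\mathcal F_{p,z}}\sqrt p\le\frac{16}\epsilon\sum_x\sqrt{w(x)}\le\frac{16\sqrt{\kappa N}}{\epsilon}.$$
There are at most $\lambda^2$ choices of $(p,z)$. Each has at most $N$ sets, and $1/p=O(HN)$. Since $N_i\le\sqrt{N_i\kappa N}$, the term $u$ also fits within the stated bound.

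**One set.** Fix $f\in\{h,h'\}$, and put $e=(|r_f-\bar r_f|-2\beta)_+\le2H$. This function is determined before the $U_Z$ are drawn.

Fix a nonempty $Z_y$ of size $m$, and restrict $r_f$ to it. Write $v=r_f+\zeta$ and $v'=r_f+\zeta'$. The coordinates of $\zeta$ and $\zeta'$ are independent, centered and sub-Gaussian with variance proxy $H^2/k_Z=\sigma^2/\lambda$. Hence w.h.p.
$$\begin{gathered}|\langle\Pi r_f,\zeta+\zeta'\rangle|\le2\sigma\|\Pi r_f\|_2,\qquad|\langle\Pi\zeta,\zeta'\rangle|\le2\sigma^2\sqrt m,\\ |\operatorname{mean}(\zeta)|\le\sigma\sqrt{2/m},\qquad|\tilde r_f(y)-\bar r_f(y)|\le\beta(y).\end{gathered}\tag{8}$$
For the second bound, note that $\|\zeta\|_2\le\sigma\sqrt{2m}$ w.h.p., and then condition on $\zeta$.

Suppose neither test refutes. Expanding $\langle\Pi v,\Pi v'\rangle$ gives
$$\|\Pi r_f\|_2^2\le4\sigma^2\sqrt m+2\sigma\|\Pi r_f\|_2,\qquad\text{so}\qquad\|\Pi r_f\|_2^2\le12\sigma^2\sqrt m .$$
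The second test gives $|\operatorname{mean}(r_f)-\bar r_f(y)|\le2\beta(y)+2\sigma\sqrt{2/m}$. Therefore $e\le|\Pi r_f|+2\sigma\sqrt{2/m}$ on $Z_y$, and $\sum_{Z_y}e^2\le40\sigma^2\sqrt m$. Summing over cells, a set $Z$ that passes all its tests satisfies
$$\sum_{x\in Z}e(x)^2\le\frac{40H^2\lambda\sqrt{N_iz}}{k_Z}\le\frac{\Theta_{p,z}}\lambda\max(U_Z,1/N).\tag{9}$$

**One family.** Put $a_Z=\lambda\sum_{x\in Z}e(x)^2/\Theta_{p,z}$, and suppose $\sum_{Z\in\mathcal F_{p,z}}a_Z>\lambda$. The sets with $a_Z\le1/N$ contribute at most one to this sum. Every other set satisfies (9) only if $U_Z\ge a_Z$, which has probability at most $e^{-a_Z}$. So all sets satisfy (9) with probability at most $e^{1-\lambda}$.

Consequently, w.h.p., if there is no refutation then
$$\sum_{x\in\bigcup\mathcal F_{p,z}}e(x)^2\le\Theta_{p,z}\qquad\text{for all }p,z.\tag{10}$$

**All flows.** Let $\mu\in\mathcal Q$. The pairs with $\mu(x)$ below the smallest $p$ contribute at most $\eta/2$ to $\langle\mu,e\rangle$. Every other pair lies in a level set $\{x:p\le\mu(x)<2p\}$. Every subset $Z$ of this level set has $p\mathbf 1_Z\in\hat{\mathcal Q}$.

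Go through the values of $z$ in decreasing order. At each one, remove from the level set what remains of it in $\bigcup\mathcal F_{p,z}$. By maximality of the family, fewer than $z$ pairs are then left. So the part removed at $z$ has fewer than $2z$ pairs, and nothing is left after $z=1$. Cauchy–Schwarz and (10) give
$$\langle\mu,e\rangle\le\frac\eta2+\sum_{p,z}2p\sqrt{2z\,\Theta_{p,z}}\le\frac\eta2+\lambda^2\cdot\frac{\eta}{2\lambda^2}=\eta .$$
Finally, $\|r_f-\bar r_f\|_c\le\|e\|_c+2\|\beta\|_c\le3\eta$. ∎

### A.5 Proof of Lemma 4.8

**Validity.** Let class $i$ be well specified, with $g^*\le g$. Shift its optimal bias $h_i^*$ into $[0,H]$. Then $r_{h_i^*}\le g$, so w.h.p. $\hat r_{h_i^*}\le g+\beta$, and step 2 does not refute.

On the pairs that can occur, $r_f$ is constant on cells. So $\Pi r_f=0$ and $\operatorname{mean}(r_f)=\bar r_f(y)$. By (8), step 3 does not refute either. This argument does not require navigation to succeed, so it holds for every value of $D$.

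**Progress.** Now let $g^*\ge g+\epsilon$ and $b\ge K/\epsilon+K'$, so that $J\ge10HD$. Work on the events of Lemmas 4.5–4.7 and (8). Let $\mu^*$ be an optimal flow of mass one, and put
$$\chi=\langle\mu^*,(r_h-g)_+\rangle,\qquad\gamma=\langle\mu^*,c\rangle .$$
Let $\chi'$ and $\gamma'$ be their values after a phase without refutation. Lemmas 4.6 and 4.7 give
$$\chi'\le\chi/2+7.5\,\eta\gamma,\qquad\|r_{h'}-\tilde r_{h'}\|_c\le4\eta .\tag{11}$$
Since $\langle\mu^*,r_{h'}\rangle=g^*$, we have $\langle\mu^*,|r_{h'}-g|\rangle=2\chi'-(g^*-g)\le2\chi'-\epsilon$. The update of $c$ then gives $\gamma'\le2\chi'+(1/2+4\eta)\gamma$. Hence
$$\gamma'+4\chi'\le3\chi+(1/2+49\eta)\gamma\le\tfrac34(\gamma+4\chi).$$
Initially $\gamma+4\chi\le9H$, while always $\gamma\ge\epsilon\ge1/T$. So $\lambda$ phases cannot pass without a refutation.

**Budget.** It remains to show that the run is unlikely to be stopped first. In every phase,
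$$\|g-r_h\|_c\le1.\tag{12}$$
In the first phase, $|g-r_h|\le c$ even holds pointwise. For later phases, (11) shows that every flow $\mu$ satisfies
$$\langle\mu,|g-r_{h'}|\rangle\le\langle\mu,|g-\tilde r_{h'}|\rangle+4\eta\langle\mu,c\rangle\le\langle\mu,c'\rangle .$$
Later phases take place in $\mathcal S^\circ$. By (12) and fact (b), every episode therefore has conditional expectation of $\sum_t|g-r_h(X_t)|$ at most $2J$. Its expected length is at most $J/\epsilon$.

Truncate the run at the first failure of a high probability event. By Lemmas 4.5 and 4.7, $J$ times the expected number of episodes is
$$O\big(\lambda^3N^8J+\lambda^{10}H^2\sqrt{N_i\kappa N}/\epsilon+\lambda^3HN^2\big)=O(b/\lambda^2).$$
The expected length of the run is thus $O(b/(\lambda^2\epsilon))$.

At any time, the shortfall is the sum of three terms:

- The sum $\sum_t(g-r_h(X_t))$. Its maximum over time has expectation $O(b/\lambda^2)$.
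- Telescoping differences of $h$. They total at most $\lambda H\le b/\lambda^2$.
- A martingale with increments bounded by $2H$. By Doob's inequality, its maximum has expectation $O(H\sqrt{b/\epsilon})$. This is $O(b/\lambda^2)$ because $b\ge\lambda^{12}H^2/\epsilon$.

By Markov's inequality, the run reaches one of its two limits with probability $O(1/\lambda^2)$. For large $c_0$, it therefore refutes with probability at least $1/2$. ∎

### A.6 Proof of Lower Bound

**Construction.** There are two actions, and class 0 has one state. In class 1, play starts at a root. There, action 1 stays put and action 2 enters a binary tree. The next $d$ actions select a leaf $k\in[2^d]$, and the state becomes $(k,l)$ with $l$ uniform in $[z]$. Both actions then return to the root.

A trip takes $\ell=d+2$ rounds, so $D\le\ell(z+1)$. We have $w\le1/z$ on the $2^{d+1}z$ pairs at leaves, and there are $2^{d+1}$ other pairs. Hence $\kappa\le2^{d+2}$.

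Put
$$\Delta=\frac{2Q}{\rho\sqrt T},\qquad\epsilon=4\ell\Delta,\qquad n=\frac{\sqrt z}{64\epsilon^2}=\frac{16\rho^2T}{2^dQ}\le\frac T{16\ell}.$$
In the null environment, rewards are Bernoulli with mean $1/2$ for action 1 and $1/2-\Delta$ for action 2. Class 0 is then well specified.

For a leaf $k$ and $\omega\in\{\pm1\}^z$, environment $(k,\omega)$ changes the mean of action 1 at $(k,l)$ to $1/2+\epsilon\omega_l$. The span of the optimal bias is at most the diameter times the range of the mean rewards. This is at most $3\epsilon D\le1$, because $T\ge N^3$.

Consider the policy that always travels to leaf $k$ and plays action 1 there exactly when $\omega_l=1$. For uniformly random $\omega$, it shows that
$$\mathbb E_\omega\,g^*\ge\tfrac12+\tfrac{\epsilon}{2\ell}-\Delta=\tfrac12+\Delta .$$

**Indistinguishability.** Let $V_k$ count the visits to leaf $k$. Under the null, every trip costs at least $\Delta$. So some $k$ has $\mathbb E_0V_k\le\rho\sqrt T/(2^d\Delta)=n/32$, and hence $\mathbb P_0(V_k>n)\le1/32$.

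At each visit to this leaf, reveal $l$ and the reward of action 1, whichever action is played. These samples are i.i.d. Whether $V_k>n$ is determined by the first $\lfloor n\rfloor$ of them, together with randomness whose law is the same in all the environments.

Let $\chi^2$ be the chi-square divergence of the mixture law of these samples from their null law. For independent uniform $\omega$ and $\omega'$,
$$1+\chi^2=\mathbb E\Big(1+\frac{4\epsilon^2}z\langle\omega,\omega'\rangle\Big)^{\lfloor n\rfloor}\le\exp\Big(\frac{8n^2\epsilon^4}z\Big)=e^{1/512}.$$
The total variation distance is at most $\sqrt{\chi^2}/2\le1/32$. Under the mixture, $\mathbb P(V_k>n)\le1/16$.

**Regret.** Since $V_k\le T/\ell$, the mixture has $\mathbb EV_k\le n+T/(16\ell)\le T/(8\ell)$. The learner's expected reward is at most $T/2+\epsilon\,\mathbb EV_k\le T/2+\Delta T/2$. Averaged over $\omega$, its expected regret is at least $\Delta T/2=Q\sqrt T/\rho$. Some $\omega$ attains at least this average. ∎
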